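\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{as}{Assumption}
\newtheorem{pr}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf When Is Retirement a Wealth Threshold?\\ An Exact Classification of Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this study we determine which pairs of felicity functions, one before and one after retirement, make voluntary retirement a wealth threshold. We give necessary and sufficient conditions for four classes of economies: frictionless complete markets, complete markets with credit limits, incomplete markets with continuous prices, and arbitrary semimartingale markets. Wages and interest rates may be stochastic, and no Markov structure is needed. Each condition bounds the ratio of the consumption drop at retirement to the reservation wage. Without frictions the condition is that leisure is a normal good. In incomplete markets with continuous prices exactly two families of preferences remain. In one, consumption never drops at retirement. In the other, the retiree has constant relative risk aversion and leisure is a luxury. If prices can jump, only the second family remains.
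\end{abstract}

\noindent{\bf JEL Classification Codes}: D14, D15, D52, G11, J26

\noindent{\em Keywords}: Borrowing Constraint, Incomplete Market, Retirement, Utility Function, Wealth Threshold

\section{Introduction}

In this study we ask when an agent who would retire at one level of wealth would also retire at every higher level. This threshold rule underlies the theory of voluntary retirement. The known effects of the retirement option on saving, risk taking and the beta of human capital all describe an agent who is accumulating wealth toward a target (\citealp{CS}; \citealp{FP}; \citealp{DL}).

\citet{JK} brought the main specifications of preferences under a single inequality between the felicity functions $u_B$ before and $u_A$ after retirement. They derived the threshold rule for a Black--Scholes market with a constant wage that can be fully pledged, and they left general markets and borrowing constraints for future work. Their aim was to find minimal assumptions for robust predictions. This raises the question of what the minimal assumptions become when the market is also general.

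Our objectives are (i) to prove the threshold rule in general markets and (ii) to show that the conditions we use cannot be weakened. Let $\bar\kappa$ be the supremum, over levels of marginal utility, of the drop in consumption at retirement divided by the reservation wage. Theorem \ref{thm:main} states that the rule holds in every economy of a class if and only if the corresponding condition below is met. Here CRRA($\gamma$) means constant relative risk aversion $\gamma$.

\begin{center}
\begin{tabular}{ll}
\toprule
Class of economies & Necessary and sufficient condition\\
\midrule
Complete, wages fully pledgeable & $\bar\kappa\le1$\\[1mm]
Complete, with credit limits & $\displaystyle\bar\kappa\le\inf_{c>0}\frac{cu_A'(c)}{cu_A'(c)+u_A(\infty)-u_A(c)}$\\[4mm]
Continuous prices & $\bar\kappa\le0$, or $u_A$ is CRRA($\gamma$) and $\bar\kappa\le1-1/\gamma$\\[1mm]
All semimartingale prices & $u_A$ is CRRA($\gamma$) and $\bar\kappa\le1-1/\gamma$\\
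\bottomrule
\end{tabular}
\end{center}

The first line is the weak form of the inequality of Jeon and Koo. The third line shows that their unified class splits once markets are incomplete. One surviving family contains the disutility models of \citet{CS} and \citet{YK}, and the other contains the homothetic models of \citet{FP} and \citet{DL}. Thus a consumption drop at retirement and a robust threshold rule together force constant relative risk aversion. For every non-CRRA agent with a consumption drop we construct a market in which she retires when poorer and keeps working when richer. It differs from the market of Jeon and Koo only in that the expected stock return is a stochastic process.

The sufficiency proofs compare policies directly. They need neither a free boundary equation nor the existence of an optimal policy. For necessity, the main step is to alternate hedgeable and unhedgeable shocks. This magnifies any departure from CRRA, however small, until marginal utility in a chosen future state hardly responds to present wealth. With one price jump, it can be made to respond in the wrong direction. As an example we classify the parametric family of \citet{JK}.

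Earlier threshold results give sufficient conditions within particular models. \citet{YKS} treat a non-Markovian complete market, \citet{DL} and \citet{HJO} borrowing constraints, \citet{FZ} age-dependent mortality, and \citet{BJP} unemployment risk. \citet{Ma} formulates the free boundary problem for unspanned wages. \citet{GPS} find a bounded retirement region when retirement lowers the quality of life, whereas in our model leisure is always desirable. Related wealth effects in job search are studied by \citet{Da} and \citet{LT}. The closest mathematical precedent concerns investment without retirement. \citet{KSb} show that marginal prices are independent of wealth in all markets only for power utility, and \citet{KSa} give an example in which future marginal utility is not monotone in initial wealth. Lemma \ref{lem:pump} builds on their sensitivity viewpoint and shows that these effects can be made arbitrarily strong for every non-CRRA utility.

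Section \ref{sec:model} describes the model, and Section \ref{sec:opt} proves sufficiency. Section \ref{sec:nec} constructs the counterexamples and states the classification. Section \ref{sec:ex} contains the example and Section \ref{sec:con} closing remarks. The Appendix passes from event trees to continuous time.

\section{Model}\label{sec:model}

An agent works until an irreversible retirement time $\tau\in[0,\infty]$. With discount rate $\rho>0$, her utility is
\[
U=\E\int_0^\infty e^{-\rho t}u_t(c_t)\,dt,\qquad u_t=u_B\ \text{ for }t<\tau,\qquad u_t=u_A\ \text{ for }t\ge\tau .
\]
Let $\Sigma$ be the class of strictly increasing, strictly concave $C^1$ functions $u:(0,\infty)\to\mathbb R$ with $u'(\infty)=0$. We put $u(0)=u(0+)$, and $u(c)=-\infty$ for $c<0$. Let $I_u$ be the inverse of $u'$, extended by zero for $y\ge u'(0)$. The conjugate $\tilde u(y)=\sup_c(u(c)-yc)$ is $C^1$ on $(0,\infty)$, with $\tilde u'=-I_u$. We write $I_A=I_{u_A}$ and $I_B=I_{u_B}$, and we define the {\em utility value of leisure} by
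\[
\Lambda(y)=\tilde u_A(y)-\tilde u_B(y).
\]
The following assumption is in force throughout.

\begin{as}\label{as:1}
(i) $u_A,u_B\in\Sigma$, and $u_A$ is $C^2$ with $u_A''<0$. (ii) $\Lambda(y)>0$ for all $y>0$.
\end{as}

Part (ii) implies $u_B\le u_A$. Since $\Lambda'=I_B-I_A$, we have
\begin{equation}\label{eq:infty}
\Lambda'(y)\to0\quad\text{and}\quad\Lambda(y)/y\to0\qquad\text{as }y\to\infty.
\end{equation}
At marginal utility $y$, the reservation wage is $\Lambda(y)/y$, and consumption drops by $I_B(y)-I_A(y)$ on retirement. We set
\begin{equation}\label{eq:kappa}
\kappa(y)=\frac{I_B(y)-I_A(y)}{\Lambda(y)/y}=\frac{y\Lambda'(y)}{\Lambda(y)},\qquad
\bar\kappa=\sup_{y>0}\kappa(y),\qquad
p_A=\inf_{c>0}\frac{cu_A'(c)}{cu_A'(c)+u_A(\infty)-u_A(c)} .
\end{equation}
Thus $\bar\kappa\le p$ means that $y^{-p}\Lambda(y)$ is nonincreasing. For $p=1$ this says that the reservation wage rises as marginal utility falls, so that leisure is normal. Assumption 1(ii) of \citet{JK} reads $u_B(I_B)<u_A(I_A)$. By \eqref{eq:infty} and the identity $\Lambda-y\Lambda'=u_A(I_A)-u_B(I_B)$, it is equivalent to $\Lambda>0$ and $\kappa<1$.

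We have $0\le p_A<1$. Moreover, $p_A=0$ if $u_A$ is unbounded above. The same holds if $u_A$ is bounded below, because then $cu_A'(c)\le u_A(c)-u_A(0)\to0$ as $c\to0$. If $u_A$ is CRRA($\gamma$), that is, $-cu_A''/u_A'\equiv\gamma$, then $p_A=(1-1/\gamma)^+$.

An {\em economy} is defined on a filtered probability space with the usual conditions and trivial $\mathcal F_0$. It consists of:
\begin{itemize}
\item a progressively measurable, locally integrable interest rate $r_t$, with $\beta_t=\exp(-\int_0^tr_sds)$;
\item an $\mathbb R^d$-valued semimartingale $S$, the discounted gains of the risky assets;
\item a progressively measurable, locally integrable wage $w_t\ge0$;
\item an adapted credit limit $L_t\ge0$, in discounted units.
\end{itemize}
A policy $(c,\pi,\tau)$ consists of a progressively measurable, locally integrable $c\ge0$, a predictable $S$-integrable $\pi$, and a stopping time $\tau$. It belongs to the admissible class $\mathcal A(x)$, $x\in\mathbb R$, if $\E\int_0^\infty e^{-\rho t}u_t(c_t)^-dt<\infty$ and discounted wealth satisfies
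\[
X_t:=x+(\pi\cdot S)_t+\int_0^t\beta_s\big(w_s\one_{\{s<\tau\}}-c_s\big)ds\ \ge\ -L_t\one_{\{t<\tau\}}\qquad\text{for all }t\ge0.
\]
Since $u_B\le u_A$, a mandatory retirement date is represented by setting $w=L=0$ from that date on.

\begin{pr}
Let $V^\tau(x)$ be the supremum of $U$ over the policies in $\mathcal A(x)$ with retirement time $\tau$. Put $V=\sup_\tau V^\tau$ and $V_A=V^0$. Describe the retirement region $\mathcal R=\{x>0:V(x)=V_A(x)\}$.
\end{pr}

We include $-\infty<V_A\le V<\infty$ on $(0,\infty)$ in the definition of an economy. Each $V^\tau:\mathbb R\to[-\infty,\infty)$ is nondecreasing and concave, but $V$ need not be concave.

The economy has the {\em threshold property} if $x_1\in\mathcal R$ and $x_2>x_1$ imply $x_2\in\mathcal R$. As $V$ is monotone and $V_A$ is continuous, this means $\mathcal R=\{x>0:x\ge\bar x\}$ for some $\bar x\in[0,\infty]$. In a Markov model each date and state starts an economy of its own, so the property then describes the entire retirement region.

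We call the economy {\em continuous} if $S$ is continuous. Wages and information may still jump. We call it {\em complete} if the following two conditions hold.
\begin{itemize}
\item[(a)] There is a strictly positive martingale $Z$ with $Z_0=1$ such that $ZS$ is a local martingale, and every process $N$ for which $ZN$ is a local martingale has the form $N_0+\pi\cdot S$.
\item[(b)] With $\xi=\beta Z$ and $\Y_t^y=ye^{\rho t}\xi_t$, we have $\E\int_0^\infty\xi_tw_tdt<\infty$ and, for all $y>0$,
\[
\E\int_0^\infty e^{-\rho t}\big(|\tilde u_A(\Y_t^y)|+|\tilde u_B(\Y_t^y)|\big)dt<\infty,
\qquad L_t\le\bar L_t:=\frac1{Z_t}\E_t\int_t^\infty\xi_sw_sds .
\]
\end{itemize}
Here $\E_t=\E[\,\cdot\,|\mathcal F_t]$. A complete economy with $L=\bar L$ is {\em frictionless}. The economy of \citet{JK} is frictionless.

\section{Optimization and Wealth Comparisons}\label{sec:opt}

\subsection{Dual formulation}

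In this subsection the economy is complete. We use the martingale method of \citet{KLS} and \citet{CH}. As in \citet{KW}, we first fix the retirement time.

A stochastic integral with respect to a local martingale is a supermartingale whenever it is bounded below \citep{AS}. For an admissible policy, this applies to the nonnegative process
\[
Z_t(X_t+\bar L_t)+\int_0^t\xi_s(c_s+w_s\one_{\{s\ge\tau\}})ds .
\]
Optional sampling gives, for every stopping time $\sigma\le\infty$,
\begin{equation}\label{eq:budget}
\E\left[\int_0^\sigma\xi_t(c_t-w_t\one_{\{t<\tau\}})dt+Z_\sigma X_\sigma\one_{\{\sigma<\infty\}}\right]\le x .
\end{equation}
Conversely, by condition (a), consumption $c'$ before $\sigma$ and wealth $X_\sigma$ at $\sigma$ can be financed with the wealth process
\begin{equation}\label{eq:finance}
X_t'=\frac1{Z_t}\E_t\left[\int_t^\sigma\xi_s(c'_s-w_s\one_{\{s<\tau\}})ds+Z_\sigma X_\sigma\one_{\{\sigma<\infty\}}\right],\qquad t\le\sigma,
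\end{equation}
provided that the terms are integrable.

Write $\hat c_t=I_B$ for $t<\tau$ and $\hat c_t=I_A$ for $t\ge\tau$. Since $yI_u(y)\le2(\tilde u(y/2)-\tilde u(y))$, the stream $\hat c_t(\Y_t^y)$ has finite cost and finite utility. Its cost is continuous in $y$, and tends to $0$ as $y\to\infty$ and to $\infty$ as $y\to0$. Hence $V^\tau$ is finite on $(0,\infty)$. By \eqref{eq:budget}, $V^\tau(x)-xy$ is bounded above for each $y>0$. The function
\[
J_A(y)=\E\int_0^\infty e^{-\rho t}\tilde u_A(\Y_t^y)dt
\]
can be differentiated under the integral, and $V_A(x)=\min_{y>0}(J_A(y)+xy)$ for $x>0$.

The next lemma uses the principle that a constrained agent behaves like an unconstrained one until her limit binds (\citealp{HP}; \citealp{EJ}). We prove an approximate version, so that no optimizer is needed.

\begin{lem}\label{lem:key}
Let $p=1$ if the economy is frictionless, and $p=p_A$ otherwise. In the second case, if $p_A>0$, subtract a constant from both felicity functions so that $u_A(\infty)=0$. Suppose that $\bar\kappa\le p$. If $y>0$ is a supergradient of $V^\tau$ at $x>0$, then
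\[
pV^\tau(x)+(1-p)xy\le pJ_A(y)-yJ_A'(y).
\]
\end{lem}

\begin{proof}
Fix $\delta>0$, $\alpha\in(0,\frac12)$ and $\lambda\in(0,1)$. Take $(c,\pi,\tau)\in\mathcal A(x)$ with utility $U\ge V^\tau(x)-\delta$. Let $\sigma=\infty$ in the frictionless case, and otherwise let
\[
\sigma=\inf\{t\ge0:(1-\alpha)X_t\le\alpha\bar L_t\}.
\]
Define $f_t(z)=\tilde u_A(z)+\one_{\{t<\tau\}}(w_tz-\Lambda(z))$, which is convex in $z$, and
\[
F(z)=\E\int_0^\sigma e^{-\rho t}f_t(\Y_t^z)dt,\quad
R=\E\int_\sigma^\infty e^{-\rho t}u_t(c_t)dt,\quad
x_\sigma=\E[Z_\sigma X_\sigma\one_{\{\sigma<\infty\}}].
\]
By right continuity, $x_\sigma\le2\alpha\bar L_0$. Also $pR\le0$, because $\sigma=\infty$, or $p=0$, or $u_t\le0$. The definition of the conjugate and \eqref{eq:budget} give
\begin{equation}\label{eq:up}
U\le F(z)+R+z(x-x_\sigma)\qquad\text{for all }z>0.
\end{equation}

Consider a second policy that consumes $\hat c_t(\Y_t^y)$ before $\sigma$, is financed by \eqref{eq:finance}, and agrees with the first policy from $\sigma$ on. Its initial wealth $x'$, utility $U'$ and wealth process $X'$ satisfy
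\[
U'=F(y)+R+y(x'-x_\sigma),\qquad X_t'\ge-\bar L_t\one_{\{t<\tau\}} .
\]
The mixture of the two policies with weights $1-\alpha$ and $\alpha$ is admissible. In the frictionless case both policies are admissible. In the other case the mixed wealth is positive before $\sigma$ and equals $X$ from $\sigma$ on. By concavity and the choice of $y$,
\[
(1-\alpha)U+\alpha U'\le V^\tau(x+\alpha(x'-x))\le U+\delta+\alpha y(x'-x).
\]
Hence $F(y)+R+y(x-x_\sigma)\le U+\delta/\alpha$. Comparison with \eqref{eq:up} at $z=\lambda y$ yields
\[
(1-\lambda)\,y(x-x_\sigma)\le F(\lambda y)-F(y)+\delta/\alpha .
\]
Now use \eqref{eq:up} at $z=y$, then the last inequality and the convexity of $f_t$:
\begin{align}
pU+(1-p)xy&\le pF(y)+y(x-x_\sigma)+2\alpha y\bar L_0\nonumber\\
&\le\E\int_0^\sigma e^{-\rho t}\big[pf_t(\Y_t^y)-\Y_t^yf_t'(\lambda\Y_t^y)\big]dt+\frac{\delta}{\alpha(1-\lambda)}+2\alpha y\bar L_0 .\label{eq:almost}
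\end{align}

Put $\varphi(z)=p\tilde u_A(z)+zI_A(z)$. Since $\kappa\le p\le1$,
\[
pf_t(z)-zf_t'(z)=\varphi(z)-\one_{\{t<\tau\}}\big[(1-p)w_tz+(p-\kappa(z))\Lambda(z)\big]\le\varphi(z).
\]
Outside the frictionless case we have $\varphi\ge0$. This is clear if $p_A=0$. If $p_A>0$, then $u_A(0)=-\infty$, so $c=I_A(z)>0$. In that case $\varphi(z)=cu_A'(c)-p_A(cu_A'(c)-u_A(c))\ge0$ by \eqref{eq:kappa}. In both cases, therefore, the expectation in \eqref{eq:almost} is at most
\[
\E\int_0^\infty e^{-\rho t}\Big[\varphi(\Y_t^y)+\Y_t^y\big(\hat c_t(\lambda\Y_t^y)-\hat c_t(\Y_t^y)\big)\Big]dt .
\]
This does not depend on $\delta$ or $\alpha$, and it tends to $pJ_A(y)-yJ_A'(y)$ as $\lambda\uparrow1$. Let $\delta\downarrow0$, then $\alpha\downarrow0$, and then $\lambda\uparrow1$.
\end{proof}

\begin{pro}\label{pro:complete}
If $\bar\kappa\le1$, every frictionless economy has the threshold property. If $\bar\kappa\le p_A$, every complete economy has it.
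\end{pro}

\begin{proof}
Suppose that the property fails. Then there are $0<x_1<x_2$ and $\tau$ with $V^\tau(x_1)\le V_A(x_1)$ and $V^\tau(x_2)>V_A(x_2)$. Let $y_1$ be a supergradient of $V^\tau$ at $x_1$. Choose $y_2>0$ with $V_A(x_2)=J_A(y_2)+x_2y_2$. Then
\[
y_2\le\frac{V_A(x_2)-V_A(x_1)}{x_2-x_1}<\frac{V^\tau(x_2)-V^\tau(x_1)}{x_2-x_1}\le y_1 .
\]
Let $J^\tau(y)=\sup_{x>0}(V^\tau(x)-xy)$ and $\mathcal P=J^\tau-J_A$. In the language of \citet{JK}, $\mathcal P$ is the utility value of labor until $\tau$.

For $0<y\le y_1$ the supremum is attained at some $x\ge x_1$, and $(J^\tau)'(y)=-x$ wherever the derivative exists. Lemma \ref{lem:key} therefore gives $y\mathcal P'\ge p\mathcal P$ almost everywhere on $(0,y_1]$. Since $\mathcal P$ is locally Lipschitz, $y^{-p}\mathcal P(y)$ is nondecreasing there. But
\[
\mathcal P(y_1)=V^\tau(x_1)-x_1y_1-J_A(y_1)\le0 .
\]
Hence $\mathcal P(y_2)\le0$, and $V^\tau(x_2)\le J^\tau(y_2)+x_2y_2\le V_A(x_2)$. This is a contradiction.
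\end{proof}

\subsection{Exchange and scaling of policies}

We now drop completeness. The next proof exchanges two wealth paths until they meet. This coupling device is familiar from comparison theorems; see \citet{Ho} for its use in option pricing.

\begin{pro}\label{pro:swap}
If $\bar\kappa\le0$, then $V-V_A$ is nonincreasing on $(0,\infty)$ in every continuous economy. In particular, the threshold property holds.
\end{pro}

\begin{proof}
The hypothesis says that $I_B\le I_A$. Hence $u_B'\le u_A'$, and $u_A-u_B$ is nondecreasing. Let $0<x_1<x_2$. Take $(c^1,\pi^1,0)\in\mathcal A(x_1)$ and $(c^2,\pi^2,\tau)\in\mathcal A(x_2)$, with wealth processes $X^1\ge0$ and $X^2$. Put
\[
C_t=\int_0^t\beta_s\big(w_s+(c_s^1-c_s^2)^+\big)ds,\qquad
\sigma=\tau\wedge\inf\{t:C_t\ge X_t^2-X_t^1\}.
\]
By continuity, $0\le C\le X^2-X^1$ on $[0,\sigma]$. We construct a worker who starts from $x_1$ and retires at $\tau$, and a retiree who starts from $x_2$.

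Until $\sigma$, the worker uses $(c^1\wedge c^2,\pi^1)$ and the retiree uses $(c^1\vee c^2,\pi^2)$. Their wealth processes are $X^1+C$ and $X^2-C$, and both are nonnegative. The monotonicity of $u_A-u_B$ gives
\[
u_B(c^1\wedge c^2)+u_A(c^1\vee c^2)\ge u_A(c^1)+u_B(c^2).
\]

On $\{\sigma<\infty\}$, let $\lambda=C_\sigma/(X_\sigma^2-X_\sigma^1)\in[0,1]$, with $0/0=1$. After $\sigma$, the worker uses $\lambda(c^2,\pi^2)+(1-\lambda)(c^1,\pi^1)$, and the retiree uses the mixture with the weights reversed. If $\sigma<\tau$, then $\lambda=1$ and the two original policies are resumed. If $\sigma=\tau$, no further wages are paid. Both wealth processes are then convex combinations of nonnegative ones, and the sum of the felicities does not fall because $u_A$ is concave.

Thus the wealth constraints hold, and the sum of the new felicities dominates the sum of the old ones at all times. The new retiree's felicity has an integrable lower bound, so it is integrable because $V_A(x_2)<\infty$. It follows that the new worker's felicity has an integrable lower bound too. Both policies are admissible, and taking suprema gives $V(x_1)+V_A(x_2)\ge V_A(x_1)+V(x_2)$.
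\end{proof}

The last sufficient condition is an inequality form of the homogeneity used by \citet{FP} and \citet{DL}.

\begin{pro}\label{pro:scale}
If $u_A$ is CRRA($\gamma$) and $\bar\kappa\le1-1/\gamma$, then $x^{\gamma-1}(V(x)-V_A(x))$ is nonincreasing in every economy. In particular, the threshold property holds.
\end{pro}

\begin{proof}
Fix $\lambda\in(0,1)$. There is a constant $m$ with $u_A(\lambda c)=\lambda^{1-\gamma}u_A(c)+m$. For $u\in\Sigma$, the function $u^\lambda(c)=\lambda^{\gamma-1}(u(\lambda c)-m)$ has conjugate $\lambda^{\gamma-1}(\tilde u(\lambda^{-\gamma}y)-m)$. Since $u_A^\lambda=u_A$, the conjugate of $u_B^\lambda$ is
\[
\tilde u_A(y)-\lambda^{\gamma-1}\Lambda(\lambda^{-\gamma}y)\ \ge\ \tilde u_A(y)-\Lambda(y)=\tilde u_B(y).
\]
Hence $u_B(\lambda c)\ge\lambda^{1-\gamma}u_B(c)+m$.

If $(c,\pi,\tau)\in\mathcal A(x)$, then $(\lambda c,\lambda\pi,\tau)\in\mathcal A(\lambda x)$, because its wealth is at least $\lambda X$. Thus $V(\lambda x)\ge\lambda^{1-\gamma}V(x)+m/\rho$. For $V_A$ the scaling is reversible, so equality holds. Subtracting proves the claim.
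\end{proof}

If $u_B=u_A\circ g$, the condition of Proposition \ref{pro:scale} says that $1-g(c)/c$ is nondecreasing. This is the share of consumption that the agent would give up to avoid work. In this sense leisure is a luxury.

\section{Retirement Policies and Market Structure}\label{sec:nec}

We now show that these conditions are necessary. In each counterexample the agent must work through an initial period at less than her reservation wage in order to keep a later opportunity. The threshold property fails if the ratio of the value of that opportunity to the cost of waiting rises with wealth.

\subsection{Event trees}

A {\em tree} is a finite event tree with positive branching probabilities. At each nonterminal node the agent can take any position in a bet that pays $\Delta_i$ on branch $i$. There are three kinds of node:
\begin{itemize}
\item a {\em hedged} node has two branches and $\Delta_1>0>\Delta_2$;
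\item an {\em unhedged} node has two branches and $\Delta=0$;
\item a {\em jump} node has three branches, and $\Delta$ takes both signs.
\end{itemize}
Let $\mathcal G$ be the linear space of terminal gains. Let $\mathcal D$ be the nonempty set of strictly positive functions $Z$ on the leaves with $\E Z=1$ and $\E[Zg]=0$ for all $g\in\mathcal G$.

Each leaf carries a permanent wage $\epsilon\ge0$ and a bonus $M\ge0$, with $\epsilon M=0$. Its utility of wealth is
\[
v(x)=\max\{u_A(x+M),\,u_B(x+\epsilon)\}\ \text{ for }x\ge-\epsilon,\qquad v(x)=-\infty\ \text{ otherwise}.
\]
The supremum in $\tilde v(y)=\sup_x(v(x)-xy)$ is attained, and
\begin{equation}\label{eq:leaf}
\tilde v(y)-\tilde u_A(y)=
\begin{cases}
(\epsilon y-\Lambda(y))^+&\text{if }M=0,\\
My&\text{if }M>0,\ y\le u_A'(M),\\
u_A(M)-\tilde u_A(y)&\text{if }M>0,\ y\ge u_A'(M).
\end{cases}
\end{equation}
Define
\[
\underline j(y)=\sup_{x\in\mathbb R,\,g\in\mathcal G}\big(\E v(x+g)-xy\big)\ \le\ \overline j(y)=\inf_{Z\in\mathcal D}\E\tilde v(yZ).
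\]
When $v$ is replaced by $u_A$ at every leaf, the two values coincide and are attained, and we denote them by $j_A(y)$. Indeed, a minimizer over the closure of $\mathcal D$ is strictly positive because $\tilde u_A'(0+)=-\infty$, and its first-order condition is $I_A(yZ)\in\mathbb R+\mathcal G$.

\begin{pro}\label{pro:embed}
Suppose that a tree, a number $w\ge0$ and numbers $0<y_2<y_1$ satisfy $j_A(y_1)>u_A(0)$, $d_i:=\Lambda(y_i)-wy_i>0$ for $i=1,2$, and
\begin{equation}\label{eq:reverse}
\frac{\overline j(y_1)-j_A(y_1)}{d_1}<\frac{\underline j(y_2)-j_A(y_2)}{d_2}.
\end{equation}
Then the threshold property fails in an economy with $r=\rho$ and one risky asset, which has the following features.
\begin{itemize}
\item[(a)] It is continuous if the tree has no jump nodes.
\item[(b)] It is complete if all nodes are hedged and all leaves have the same wage.
\item[(c)] It has $L=0$ if $w$ and all leaf wages are zero.
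\item[(d)] It has the constant wage $w$ and $L_t=e^{-rt}w/r$ if every leaf has wage $w$ and no bonus.
\end{itemize}
\end{pro}

The proof is in the Appendix.

\subsection{The wealth sensitivity of future marginal utility}

This subsection involves only the retiree. A tree is {\em regular at $y$} if there are $C^1$ maps $Y(z)$ and $\chi(z)$, defined for $z$ near $y$, such that
\[
Y(z)/z\in\mathcal D,\qquad I_A(Y(z))-\chi(z)\in\mathcal G .
\]
Here $Y(z)$ is a function on the leaves and $\chi(z)$ is a number. They are the retiree's optimal terminal marginal utility and her initial wealth, and $j_A(z)=\E\tilde u_A(Y(z))$. The {\em profile} of the tree is the pair $(\chi(y),-y\chi'(y))$ of wealth and risk tolerance. A {\em marked} tree also has a chosen leaf $*$ with $I_A(Y_*(y))>0$. Its {\em sensitivity} is
\[
\eta=yY_*'(y)/Y_*(y).
\]

\begin{lem}\label{lem:pump}
Let $y_0>0$. There are marked trees, regular at $y_0$, of the following kinds:
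\begin{itemize}
\item[(a)] with only hedged nodes and $\eta=1$;
\item[(b)] if $u_A$ is not CRRA, with no jump nodes and $\eta>0$ arbitrarily small;
\item[(c)] if $u_A$ is not CRRA, with $\eta$ below any given real number.
\end{itemize}
\end{lem}

\begin{proof}
Write $T(c)=-u_A'(c)/u_A''(c)$. The one-node tree is regular at $u_A'(c)$, with profile $(c,T(c))$ and sensitivity $1$. If $u_A'(0)<\infty$, it is also regular at every $y>u_A'(0)$, with profile $(0,0)$.

We build larger trees by joining. Let tree $i$ be regular at $y_i$, with maps $Y_i,\chi_i$ and profile $(x_i,T_i)$. Given weights $q_i>0$ with sum one, put
\[
y=\Big(\sum_iq_i/y_i\Big)^{-1},\qquad\nu_i=q_iy/y_i .
\]
Attach the trees to a new root with probabilities $\nu_i$ and a bet satisfying $\sum q_i\Delta_i=0$. The new tree is regular at $y$ if there are $C^1$ functions $z_i,\chi,h$ of $z$, with $z_i(y)=y_i$, such that
\begin{equation}\label{eq:join}
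\sum_i\nu_iz_i=z,\qquad\sum_i\nu_iz_i\Delta_i=0,\qquad\chi_i(z_i)=\chi+h\Delta_i .
\end{equation}
In that case we take $Y=Y_i(z_i)$ on subtree $i$. The sensitivity of a leaf in that subtree is multiplied by $\eta_i=yz_i'(y)/y_i$. We use three joins.

\medskip\noindent{\em Hedged join.} Take two trees and $\Delta=(q_2,-q_1)$. Then \eqref{eq:join} holds with $z_i=zy_i/y$, $\chi=\sum q_i\chi_i(z_i)$ and $h=\chi_1(z_1)-\chi_2(z_2)$. The profile is $\sum q_i(x_i,T_i)$, and $\eta_i=1$.

\medskip\noindent{\em Unhedged join.} Take two trees with $x_1=x_2$ and $T_1,T_2>0$, and let $q_1=q_2=\frac12$ and $\Delta=0$. The $\chi_i$ are locally invertible, and we define $\chi(z)$ by inverting $z=\sum\nu_i\chi_i^{-1}(\chi)$. Differentiating \eqref{eq:join} gives $\eta_1+\eta_2=2$ and $T_1\eta_1=T_2\eta_2$. Hence
\begin{equation}\label{eq:factor}
\eta_1=\frac{2T_2}{T_1+T_2}.
\end{equation}

\noindent{\em Jump join.} Take three trees with all $T_i>0$ and the $x_i$ not all equal, and let $\Delta_i=x_i-\sum_jq_jx_j$. Substitute $z_i=\chi_i^{-1}(\chi+h\Delta_i)$ into the first two equations of \eqref{eq:join}. At $z=y$ they hold with $\chi=\sum q_jx_j$ and $h=1$. Their Jacobian in $(\chi,h)$ is
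\[
-y\sum_i\frac{q_i}{T_i}\begin{pmatrix}1&\Delta_i\\\Delta_i&\Delta_i^2\end{pmatrix},
\]
which is invertible, so the implicit function theorem applies. Differentiating \eqref{eq:join} shows that $T_i\eta_i=\ell(x_i)$ for an affine function $\ell$, and that
\[
\sum_i q_i(\eta_i-1)=\sum_i q_i(\eta_i-1)x_i=0 .
\]
These are the normal equations of the least-squares line through the points $(x_i,T_i)$ with weights $q_i/T_i$. So $\ell$ is that line.

\medskip
The point of regularity can always be moved to $y_0$ at the end. If a marked tree is regular at $y\ne y_0$, join it by a hedged node to a one-node tree regular at a point on the other side of $y_0$, with suitable weights. This does not change $\eta$. In particular, (a) follows.

Now suppose that $u_A$ is not CRRA, and let $K$ be the convex hull of the one-node profiles. By hedged joins, every point of $K$ is the profile of a tree with only hedged nodes.

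\medskip\noindent{\bf Claim 1:} $K$ has nonempty interior.

Otherwise the one-node profiles lie on a line, so $T(c)=a_0+a_1c$ with $a_0\ge0$. If $a_0=0$, then $u_A$ is CRRA. If $a_0>0$, then $u_A'(0)<\infty$, and the profile $(0,0)$ is off the line. Both cases are contradictions.

\medskip\noindent{\bf Claim 2:} Without adding jump nodes, the sensitivity of a marked tree can be multiplied by an arbitrarily small or an arbitrarily large positive factor.

Choose interior points $(x,T_1)$ and $(x,T_2)$ of $K$ with $T_1\ne T_2$. Let the marked tree have profile $\mathbf a$. For small $q>0$, the point $((x,T_1)-q\mathbf a)/(1-q)$ lies in $K$. A hedged join therefore moves the profile to $(x,T_1)$ and leaves $\eta$ unchanged. An unhedged join with a tree of profile $(x,T_2)$ then multiplies $\eta$ by \eqref{eq:factor}. The two steps can be repeated any number of times with the same factor. That factor is below one if $T_2<T_1$ and above one if $T_2>T_1$. This proves the claim, and hence (b).

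\medskip
For (c), choose interior points $(x_1,T_1)$ and $(x_2,T_2)$ of $K$ with $x_1<x_2$ and $T_1>T_2$. The line through them is negative at some $c>0$. Make a jump join of two trees with these profiles and the marked one-node tree with profile $(c,T(c))$. Take $q_1=q_2$ and let $q_3\to0$. Then $\ell$ tends to the line through the first two points, so $\eta=\ell(c)/T(c)<0$ for small $q_3$. Claim 2 completes the proof.
\end{proof}

\subsection{The classification}

The next lemma turns a low sensitivity into a failure of the threshold property. We place a rare opportunity to earn at the marked leaf.

\begin{lem}\label{lem:prize}
Let a marked tree be regular at $y_0$, with sensitivity $\eta$. After the marked leaf is replaced by a suitable hedged node, the hypotheses of Proposition \ref{pro:embed} can be met in each of the following cases:
\begin{itemize}
\item[(a)] $\eta<\kappa(y_0)$, with no bonus and with $w$ and all leaf wages equal to a small $\epsilon>0$;
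\item[(b)] $\eta<\kappa(y_0)$, with $w$ and all leaf wages zero;
\item[(c)] $\eta=1$ and $p_A<\kappa(y_0)$, with $w$ and all leaf wages zero.
\end{itemize}
\end{lem}

\begin{proof}
Take $w\ge0$ so small that $wy<\Lambda(y)$ at $y=y_0$ and at each of the finitely many values of $Y(y_0)$. Fix $y^*>0$ and put $\zeta=y^*/Y_*(y_0)$. Let $\nu$ be the probability of the marked leaf. For small $\alpha>0$, replace this leaf by a hedged node with probabilities $(\alpha,1-\alpha)$ and bet $(1-\alpha\zeta,-\alpha\zeta)$. Give all leaves the wage $w$. If $w=0$, the first new leaf may also carry a bonus. Let $v_*$ be the utility of that leaf, and put $G=\tilde v_*-\tilde u_A$.

Fix $z$ near $y_0$. Write $Y_*=Y_*(z)$, $X_*=I_A(Y_*)>0$ and $j_0(z)=\E\tilde u_A(Y(z))$, all computed on the original tree.

To bound $\overline j(z)$ from above, use $Y(z)$ with the value $Y_*$ split into
\[
\zeta Y_*\qquad\text{and}\qquad\frac{1-\alpha\zeta}{1-\alpha}\,Y_* .
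\]
By \eqref{eq:leaf}, $\tilde v=\tilde u_A$ at the resulting arguments on every leaf except the first new one. To bound $\underline j(z)$ from below, use the terminal wealth $I_A(Y(z))$ with the value $X_*$ split into
\[
\hat x\qquad\text{and}\qquad\frac{X_*-\alpha\zeta\hat x}{1-\alpha\zeta},
\]
where $\hat x$ attains $\tilde v_*(\zeta Y_*)$. On all leaves except the first new one, use $v\ge u_A$. A first-order expansion in $\alpha$ shows that both bounds equal
\[
j_0(z)+\alpha\nu\big[\tilde v_*(\zeta Y_*)-\tilde u_A(Y_*)+(\zeta-1)X_*Y_*\big]+o(\alpha).
\]
The same calculation with $u_A$ in place of $v_*$ gives $j_A(z)$ on the new tree. Consequently,
\begin{equation}\label{eq:first}
\overline j(z)-j_A(z)\quad\text{and}\quad\underline j(z)-j_A(z)\quad\text{are both}\quad\alpha\nu\,G(\zeta Y_*(z))+o(\alpha).
\end{equation}
Moreover, $j_A(y_0)\to j_0(y_0)>u_A(0)$. Indeed, $\tilde u_A\ge u_A(0)$, and the inequality is strict at the marked leaf.

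Suppose that $G(y^*)>0$ and
\begin{equation}\label{eq:elast}
\eta\,\frac{y^*G'(y^*)}{G(y^*)}<\frac{y_0(\Lambda'(y_0)-w)}{\Lambda(y_0)-wy_0}.
\end{equation}
Then $G(\zeta Y_*(z))/(\Lambda(z)-wz)$ has a negative derivative at $y_0$. Take $y_1=y_0$, then $y_2$ slightly smaller, and then $\alpha$ small. By \eqref{eq:first}, inequality \eqref{eq:reverse} holds. It remains to arrange \eqref{eq:elast}, whose right side equals $\kappa(y_0)$ at $w=0$.

\medskip\noindent{\bf (a):} Take $w=\epsilon$ so small that the right side exceeds $\eta$. By \eqref{eq:infty}, $G(y)=\epsilon y-\Lambda(y)>0$ for large $y$, and $yG'(y)/G(y)\to1$. Choose $y^*$ large.

\noindent{\bf (b):} Take the bonus $M=1$ and $y^*<u_A'(1)$. Then $G(y)=y$ near $y^*$.

\noindent{\bf (c):} Take $y^*=u_A'(c)$ and a bonus $M>c$. By \eqref{eq:leaf},
\[
\frac{y^*G'(y^*)}{G(y^*)}=\frac{cu_A'(c)}{cu_A'(c)+u_A(M)-u_A(c)} .
\]
The infimum of this ratio over $0<c<M$ is $p_A$.
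\end{proof}

One case needs a different mechanism. A wage that insures the worker against a rare crash lets her invest more than a retiree can, and this benefit grows with wealth.

\begin{lem}\label{lem:crash}
If $u_A$ is CRRA($\gamma$) with $\gamma<1$, and $\bar\kappa>1-1/\gamma$, then the hypotheses of Proposition \ref{pro:embed} hold for a tree with a single jump node.
\end{lem}

\begin{proof}
After a common increasing affine transformation of the felicity functions, $u_A(c)=c^{1-\gamma}/(1-\gamma)$. Then $\tilde u_A(y)$ is a positive multiple of $y^{1-1/\gamma}$, and the conjugate of $au_A$ is $a^{1/\gamma}\tilde u_A$ for $a>0$. By hypothesis, there are $y_2<y_1$ with
\begin{equation}\label{eq:crash}
\tilde u_A(y_1)/\Lambda(y_1)<\tilde u_A(y_2)/\Lambda(y_2).
\end{equation}
The strictly concave function $A(h)=\frac23(1+h)^{1-\gamma}+\frac13(1-h)^{1-\gamma}$ on $[-1,1]$ has its maximum at some $h^*\in(0,1)$. Let $x>0$ maximize $A(h^*)u_A(x)-xy_2$. Take the node with probabilities $(\frac23(1-\alpha),\frac13(1-\alpha),\alpha)$ and bet $(1,-1,-2/h^*)$. Give the third leaf the wage $x+1$. Set $w$, the other wages and all bonuses equal to zero, and let $\alpha\to0$.

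A retiree can stake at most the fraction $h^*/2$ of her wealth. Hence $j_A(y)\to A(h^*/2)^{1/\gamma}\tilde u_A(y)>0=u_A(0)$. A worker with wealth $x$ can stake $h^*x$ and still obtain $u_B(1)$ on the third leaf. Thus
\[
\liminf\underline j(y_2)\ge A(h^*)^{1/\gamma}\tilde u_A(y_2).
\]
For small $\alpha$ there is $Z\in\mathcal D$ with $Z_3=1$, and its other values tend to $\frac34$ and $\frac32$. Therefore
\[
\limsup\overline j(y_1)\le\tfrac23\tilde u_A(\tfrac34y_1)+\tfrac13\tilde u_A(\tfrac32y_1)=A(h^*)^{1/\gamma}\tilde u_A(y_1).
\]
The equality is the retiree's duality on the tree with only the first two branches. Since $A(h^*)>A(h^*/2)$, inequality \eqref{eq:crash} implies \eqref{eq:reverse} for small $\alpha$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:1} hold, and define $\bar\kappa$ and $p_A$ by \eqref{eq:kappa}. The threshold property holds
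\begin{itemize}
\item[(a)] in every frictionless economy if and only if $\bar\kappa\le1$;
\item[(b)] in every complete economy if and only if $\bar\kappa\le p_A$;
\item[(c)] in every continuous economy if and only if either $\bar\kappa\le0$, or $u_A$ is CRRA($\gamma$) and $\bar\kappa\le1-1/\gamma$;
\item[(d)] in every economy if and only if $u_A$ is CRRA($\gamma$) and $\bar\kappa\le1-1/\gamma$.
\end{itemize}
When a condition fails, there is a counterexample with $r=\rho$ and one risky asset. In (b) and (c) it can be taken continuous with $L=0$. In (a), and in (c) and (d) when $u_A$ is not CRRA, there is one with a constant wage $\epsilon$ and the natural limit $L_t=e^{-rt}\epsilon/r$.
\end{theorem}

\begin{proof}
Sufficiency follows from Propositions \ref{pro:complete}, \ref{pro:swap} and \ref{pro:scale}. For necessity we apply Proposition \ref{pro:embed} to the following trees.

\medskip\noindent{\bf (a):} Choose $y_0$ with $\kappa(y_0)>1$, and use Lemmas \ref{lem:pump}(a) and \ref{lem:prize}(a).

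\noindent{\bf (b):} Choose $y_0$ with $\kappa(y_0)>p_A$, and use Lemmas \ref{lem:pump}(a) and \ref{lem:prize}(c). The economy is complete and continuous, with $L=0$.

\noindent{\bf (c):} If $u_A$ is CRRA($\gamma$), the condition fails exactly when $\bar\kappa>(1-1/\gamma)^+=p_A$, and the example of (b) applies. Otherwise choose $y_0$ with $\kappa(y_0)>0$, and use Lemma \ref{lem:pump}(b) with Lemma \ref{lem:prize}(a) or (b).

\noindent{\bf (d):} If $u_A$ is not CRRA, take any $y_0$ and use Lemmas \ref{lem:pump}(c) and \ref{lem:prize}(a). If $u_A$ is CRRA($\gamma$), use the example of (b) for $\gamma\ge1$ and Lemma \ref{lem:crash} for $\gamma<1$.
\end{proof}

For many felicity functions the theorem also settles the intermediate classes. One such class consists of economies with a continuous complete asset market and uninsurable wages.

\begin{cor}\label{cor:between}
Let $u_A$ be CRRA, unbounded above, or bounded below. Consider any class of continuous economies that contains the complete continuous ones with $L=0$. The threshold property holds throughout this class if and only if $\bar\kappa\le p_A$.
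\end{cor}

\begin{proof}
For these functions, the conditions in Theorem \ref{thm:main}(b) and (c) coincide.
\end{proof}

\section{Example}\label{sec:ex}

Let $u\in\Sigma$ be $C^2$, with $u''<0$ and $u'(0)=\infty$. Consider the family of \citet{JK},
\[
u_B(c)=u(c)-l,\qquad u_A(c)=u(kc+b),\qquad l\ge0,\ k\ge1,\ b\ge0,\ (k,l)\ne(1,0).
\]
Since $kI_A(y)+b\ge I_u(y/k)$, we have $u_A(I_A)>u_B(I_B)$. So every member has the threshold property in all frictionless economies. Under frictions the members behave differently.

\begin{pro}\label{pro:ex}\leavevmode
\begin{itemize}
\item[(a)] If $k=1$ and $b=0$, the threshold property holds in every continuous economy. It holds in every economy if and only if $u$ is CRRA($\gamma$) with $\gamma\ge1$.
\item[(b)] If $k>1$, $b=0$ and $u$ is not CRRA, it holds in every continuous economy if and only if $ku'(kc)\ge u'(c)$ for all $c>0$.
\item[(c)] If $b>0$, it fails in a complete economy without borrowing. It also fails in a continuous economy with a constant wage.
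\end{itemize}
\end{pro}

\begin{proof}
In (a), $\Lambda\equiv l$ and $\kappa\equiv0$. In (b), $\bar\kappa\le0$ is equivalent to $u_B'\le u_A'$. In (c), $u_A(0)$ and $u_A'(0)$ are finite, so $p_A=0$ and $u_A$ is not CRRA. Also $I_B(y)>0=I_A(y)$ for large $y$, so $\bar\kappa>0$. Now apply Theorem \ref{thm:main}.
\end{proof}

The first failure in (c) can be seen directly. Take $u=\log$, $k=1$, $r=\rho=1$, $L=0$ and no risky asset. Let the wage be zero before time $1$ and $\epsilon$ afterwards. For large $\epsilon$, an agent with $x=1$ prefers to work. Keep this $\epsilon$ and let $x\to0$. The value of working until time $1$ tends to $-\infty$, while immediate retirement yields at least $\log b$. Retiring at a date in $(0,1)$ is dominated. So the poorer agent retires at once.

\subsection{CRRA felicity function}

Let $b=0$ and $u(c)=c^{1-\gamma}/(1-\gamma)$, and put $p=1-1/\gamma\ne0$. Then $\tilde u(y)=-y^p/p$, and
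\[
\Lambda(y)=l+Cy^p,\qquad\kappa(y)=p\,\frac{Cy^p}{l+Cy^p},\qquad C=\frac{1-k^{-p}}p\ge0 .
\]
For logarithmic utility, $\Lambda=l+\log k$ and $\kappa=0$.

If $\gamma\ge1$ or $l=0$, then $\bar\kappa\le1-1/\gamma$, and the threshold property holds in every economy. If $\gamma<1$ and $l>0$, then $\bar\kappa=0$. The property then holds in every continuous economy and fails in one with jumps.

The preferences of \citet{FP} and \citet{DL} have $l=0$ and $\kappa\equiv1-1/\gamma$. They lie exactly on the boundary in Theorem \ref{thm:main}(d). For $\gamma>1$ they satisfy $ku'(kc)<u'(c)$. By Proposition \ref{pro:ex}(b), an arbitrarily small non-CRRA perturbation of $u$ then destroys the threshold property in some continuous economy.

\section{Concluding Remarks}\label{sec:con}

We have found the exact restrictions on preferences under which retirement is a wealth threshold in four classes of economies. Normality of leisure is the right condition in the absence of frictions. Credit limits lower the permitted consumption drop. Market incompleteness rules out any drop unless the retiree's relative risk aversion is constant, and price jumps require constant relative risk aversion in all cases.

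The theorem describes the retirement region and does not assert that an optimal policy exists. Its necessity part concerns whole classes of economies. The counterexamples use short episodes of large risk premia, so the rule may well hold in a given calibrated model outside our conditions. Two questions remain. One is how far the conditions relax under a fixed bound on the Sharpe ratio. The other is the exact condition for uninsurable wages in a complete asset market, for the felicity functions that Corollary \ref{cor:between} does not cover.

\appendix

\section{Proof of Proposition \ref{pro:embed}}

Choose the unit of time so that $\rho=1$, and set $r=1$. The left side of \eqref{eq:reverse} is nonnegative, so we can fix $s>0$ with $e^s-1$ strictly between the two sides. Let $s'=s+\delta$, where $\delta>0$ will be small. The constants in $O(\delta)$ below may depend on the tree, $s$, $y$, and a fixed $Z$ or $(x,g)$. They do not depend on the policy.

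\medskip\noindent{\bf The market.} Let $B$ be a Brownian motion. Divide $[s,s']$ into as many slots as the depth of the tree. In each slot we resolve the current node, unless a leaf has been reached. At a hedged node, the first branch is taken when the increment of $B$ over the slot exceeds the quantile that matches its probability. At any other node, the branch is drawn independently and revealed at the end of the slot. The filtration is generated by $B$ and these draws. The final leaf is independent of $\mathcal F_s$.

For $Z\in\mathcal D$, put $Z_t=\E_tZ$. Then $Z_t=1$ for $t\le s$, $Z_t=Z$ for $t\ge s'$, and $\min Z\le Z_t\le\max Z$. On a hedged slot, $dZ_t=-\theta_tZ_tdB_t$. The process $\theta$ does not depend on $Z$, because the bet fixes the two risk-neutral probabilities. Put $\theta=0$ at all other times, and define
\[
S_t=B_t+\int_0^t\theta_udu+\big(\text{sum of the payoffs $\Delta$ of the jump nodes resolved by time }t\big).
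\]
Trading in $S$ is equivalent to trading in a stock whose discounted price is the stochastic exponential of a small constant multiple of $S$. Without jump nodes, this stock has constant volatility and a stochastic expected return.

By Girsanov's theorem, $S$ is a local martingale under $\mathbb Q=Z\cdot\mathbb P$ for each $Z\in\mathcal D$. Every $g\in\mathcal G$ is replicated by trading on $(s,s']$, with gains process $\E_t^{\mathbb Q}g$. On hedged slots this follows from martingale representation. At a jump node, we hold the asset only at the instant of the jump.

\medskip\noindent{\bf Wage and credit limit.} The wage is $w$ before $s'$, and the leaf wage $\epsilon$ from $s'$ on. On $[s',s'+\delta)$ we add $M/(1-e^{-\delta})$, which has value $M$ at time $s'$. With $\max\epsilon$ the largest leaf wage, let
\[
L_t=w(e^{-t}-e^{-s'})+e^{-s'}\max\epsilon\quad(t<s'),\qquad L_t=e^{-t}\epsilon\quad(t\ge s').
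\]
Features (a), (c) and (d) are immediate. In case (b) the filtration is Brownian, $\Y^y=yZ$ is bounded and bounded away from zero, and $L\le\bar L$, so the economy is complete.

Both $L$ and total discounted wages are bounded. Hence, for an admissible policy, $\pi\cdot S$ is bounded below and is a $\mathbb Q$-supermartingale. Define
\[
\Gamma(y)=\E_s\int_s^\infty e^{-t}u_t(c_t)dt-yX_s .
\]
The supermartingale property on $[0,s]$ gives
\begin{equation}\label{eq:wait}
U-yX_0\le(1-e^{-s})\tilde u_A(y)-(\Lambda(y)-wy)\,\E[1-e^{-(\tau\wedge s)}]+\E\Gamma(y).
\end{equation}

\medskip\noindent{\bf Claim 1:} For $Z\in\mathcal D$, every admissible policy satisfies $\Gamma(y)\le e^{-s}\E\tilde v(yZ)+O(\delta)$. If $\tau=0$, then $\tilde v$ may be replaced by $\tilde u_A$.

\medskip\noindent{\bf Proof of Claim 1:} Conditionally on $\mathcal F_{s'}$, the measures $\mathbb P$ and $\mathbb Q$ agree. Since $L_t\to0$,
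\[
\E_{s'}\int_{s'}^\infty e^{-t}(c_t-w_t\one_{\{t<\tau\}})dt\le X_{s'}.
\]
It follows that, for every $z>0$,
\begin{equation}\label{eq:tail}
\E_{s'}\int_{s'}^\infty e^{-t}u_t(c_t)dt\le e^{-s'}\tilde v(z)+zX_{s'}.
\end{equation}
On a leaf without bonus, this comes from $u_t(c)-z(c-\epsilon\one_{\{t<\tau\}})\le\tilde v(z)$. On a leaf with a bonus, $X_{s'}\ge0$, and Jensen's inequality bounds the left side by $e^{-s'}u_A(e^{s'}X_{s'}+M)=e^{-s'}v(e^{s'}X_{s'})$. If $\tau=0$, no wages are received, and \eqref{eq:tail} holds with $\tilde u_A$.

On $[s,s']$ we have $u_t(c_t)\le\tilde u_A(y\min Z)+yZ_tc_t$, and
\[
\E_s\Big[ZX_{s'}+\int_s^{s'}e^{-t}Z_tc_tdt\Big]\le X_s+w\delta .
\]
Combining these bounds with \eqref{eq:tail} at $z=yZ$ proves the claim.

\medskip\noindent{\bf Claim 2:} Let $x\in\mathbb R$ and $g\in\mathcal G$ satisfy $\E v(x+g)>-\infty$. There is an admissible policy with $\tau\ge s$, deterministic $X_s$, equality in \eqref{eq:wait}, and
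\[
\Gamma(y)=e^{-s}\big(\E v(x+g)-xy\big)+O(\delta).
\]
The same holds with $\tau=0$ and with $u_A$ in place of $v$.

\medskip\noindent{\bf Proof of Claim 2:} Until $s'$, let the agent work, consume $I_B(y)$, and trade so that
\[
X_t=e^{-s'}(x+\E_t^{\mathbb Q}g)+(e^{-t}-e^{-s'})(I_B(y)-w).
\]
Since $x+g\ge-\epsilon$, we have $X_t\ge-L_t$.

On a leaf where $v(x+g)=u_A(x+g+M)$, we have $x+g\ge0$. There she consumes $x+g+M$ forever. She retires at $s'$ if $M=0$, and at $s'+\delta$ if $M>0$. Wealth stays nonnegative: while the bonus is paid, it is affine in $e^{-t}$ and nonnegative at both ends. On the other leaves she works and consumes $x+g+\epsilon$ forever, so that $X_t=e^{-t}(x+g)\ge-L_t$.

Her felicity equals $v(x+g)$ from $s'+\delta$ on, which gives the formula for $\Gamma$. For the retiree, use $I_A(y)$ and omit all wages. This proves the claim.

\medskip\noindent{\bf Conclusion.} Claim 1 and \eqref{eq:wait} show that $V<\infty$, and constant consumption shows that $V_A\ge u_A$. So we have defined an economy. Put $J_A(y)=\sup_{x>0}(V_A(x)-xy)$. By monotonicity, including $x=0$ does not change this supremum. The two claims give
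\begin{equation}\label{eq:JA}
J_A(y)=(1-e^{-s})\tilde u_A(y)+e^{-s}j_A(y)+O(\delta).
\end{equation}

{\em Work has positive value at $y_2$.} By the choice of $s$, there is a pair $(x,g)$ with
\[
\E v(x+g)-xy_2-j_A(y_2)>(e^s-1)d_2 .
\]
Let $x_2$ be the initial wealth of the corresponding policy in Claim 2. For small $\delta$, \eqref{eq:JA} gives
\begin{equation}\label{eq:y2}
V(x_2)-x_2y_2>J_A(y_2).
\end{equation}

{\em Work has no value at $y_1$.} Choose $Z\in\mathcal D$ with $\E\tilde v(y_1Z)-j_A(y_1)<(e^s-1)d_1$. Claim 2 provides a retiree's policy with deterministic wealth $x^\circ\ge0$ at time $s$ and with $\Gamma(y_1)=e^{-s}j_A(y_1)+O(\delta)$. Call it the reference policy.

Take any policy in $\mathcal A(x)$, $x\in\mathbb R$, with utility $U$, and let $H=\{\tau<s\}$. We build a new policy that retires at time zero. It consumes $I_A(y_1)$ until $s$ and replicates, in the Brownian market on $[0,s]$, the nonnegative integrable wealth $X_s\one_H+x^\circ\one_{H^c}$. After $s$ it follows the given policy on $H$ and the reference policy on $H^c$. Let $x'\ge0$ and $U'$ be its initial wealth and utility. It attains equality in \eqref{eq:wait}, so Claim 1 gives
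\[
(U'-x'y_1)-(U-xy_1)\ge\mathbb P(H^c)\,e^{-s}\big[(e^s-1)d_1+j_A(y_1)-\E\tilde v(y_1Z)+O(\delta)\big].
\]
The bracket is positive for small $\delta$, uniformly in the policy. Hence
\begin{equation}\label{eq:y1}
V(x)-xy_1\le J_A(y_1)\qquad\text{for all }x\in\mathbb R .
\end{equation}

{\em The two wealth levels.} By \eqref{eq:JA} and the hypothesis $j_A(y_1)>u_A(0)$, we have $J_A(y_1)>u_A(0)$ for small $\delta$. The budget constraint and Jensen's inequality give $V_A(x)\le u_A(x/\min Z)$. So the supremum defining $J_A(y_1)$ is attained at some $x_1>0$. By \eqref{eq:y1}, $V(x_1)=V_A(x_1)$.

From \eqref{eq:y2} and \eqref{eq:y1},
\[
V_A(x_1)+y_2(x_2-x_1)<V(x_2)\le V_A(x_1)+y_1(x_2-x_1).
\]
Since $y_2<y_1$, this forces $x_2>x_1$. Finally, \eqref{eq:y2} gives $V(x_2)>V_A(x_2)$. Thus $x_1\in\mathcal R$, $x_2\notin\mathcal R$ and $x_1<x_2$, so the threshold property fails. \qed

\end{document}
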